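# Coordinate Descent for the $\ell_p$ Norm Eigenvalue Problem: Approximation Ratios and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (2023) introduced CD-SNCA, a coordinate descent method for difference-of-convex (DC) programs that solves each one-dimensional subproblem globally. It reaches a stronger kind of stationary point than convex relaxation does. We ask how close it comes to the optimal value of its first application, the $\ell_p$ norm eigenvalue problem in $\mathbb R^n$, under the cyclic and random coordinate rules.

Suppose that the start has a density that does not depend on the data. Then the worst-case approximation ratio is $\Theta(n)$ for $p=1$ and for $p>2$. For $1<p\le2$, its supremum over all dimensions is exactly $1/(p-1)$. The lower bounds remain polynomial when a Gaussian start is rescaled to be no worse than the origin. They become $\Omega(n/\log n)$ for $p=1$ and $\Omega(n^{(p-2)/(p-1)})$ for $p>2$.

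We also show that solving the subproblem globally can itself cause the failure. On one family with $p=1$, under the random rule and from an optimally scaled Gaussian start, CD-SNCA loses a nearly linear factor with high probability, while its convex counterpart converges to a global minimizer.

## 1 Introduction

We study the DC program
$$\min_{x\in\mathbb R^n}F(x)\triangleq\tfrac12\|x\|^2-g(x),\qquad g(x)\triangleq\|Gx\|_p,\tag{1}$$
where $1\le p\le\infty$ and $G\in\mathbb R^{m\times n}$ has no zero row. Put $R\triangleq\max_{\|u\|=1}g(u)$ and $V\triangleq-F$. The maximum of $V$ is $V^*=R^2/2$. The *ratio* of a point $x$ with $V(x)>0$ is $V^*/V(x)$, and the ratio of a run is $V^*/\lim_tV(x^t)$.

We consider two kinds of starts, both independent of the coordinate choices.

***(i)*** A *fixed start* has a law that does not depend on $G$, such as $\mathcal N(0,I)$.

***(ii)*** A *scaled start* is $x^0=\sigma\gamma$, where $\gamma\sim\mathcal N(0,I)$ and $\sigma\ge0$ is any function of $G$ and $\gamma$ with $F(x^0)\le F(0)$. Equivalently, $\sigma\le2g(\gamma)/\|\gamma\|^2$. The *best scaled start* minimizes $F$ on the ray and has $\sigma=g(\gamma)/\|\gamma\|^2$.

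**Coordinate-wise optimality.** Coordinate-wise conditions can exclude points that pass first-order tests (Beck and Eldar 2013). Yuan (2023) developed this idea for DC programs and used it to explain why CD-SNCA beats convex relaxation in experiments on (1). That analysis does not compare the value reached with $V^*$, apart from a local result for $p=2$.

**Approximation guarantees.** For $p=1$, Problem (1) is NP-hard, and semidefinite programming attains a ratio arbitrarily close to $\pi/2$ (Nesterov 1998; McCoy and Tropp 2011). Bit flipping, a coordinate method on the dual, has ratio at most $m$ (Markopoulos et al. 2017). Our bounds concern CD-SNCA rather than the approximability of (1).

**Avoidance of saddle points.** Strict saddles are almost surely avoided by coordinate gradient methods with cyclic order (Lee et al. 2019) or random order (Chen, Li, and Lu 2023; Chen, Li, and Li 2025). The same holds for proximal alternating minimization (Li, Zhu, and Tang 2019). These results assume a smooth objective together with short steps or convex subproblems. They do not apply here, because $F$ is not $C^2$ and the CD-SNCA step can be discontinuous.

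**Contributions.** The table lists worst-case ratios for the cyclic and random rules and a fixed proximal parameter $\theta>0$. The lower bounds hold with any prescribed probability below one.

| | Coordinate-wise stationary points | CD-SNCA, fixed start | CD-SNCA, scaled start |
|---|---|---|---|
| $p=1$ | $\Theta(n)$ | $\Theta(n)$ | $\Omega(n/\log n)$ and $O(n)$ |
| $1<p\le2$ | $\Theta(n)$ | $1/(p-1)$ | $1/(p-1)$ |
| $2<p<\infty$ | $\Theta(n)$ | $\Theta(n)$ | $\Omega(n^{(p-2)/(p-1)})$ and $O(n)$ |
| $p=\infty$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

The entries $1/(p-1)$ are suprema over all dimensions, and as upper bounds they require the start to have a density.

***(i)*** For $1<p\le2$, we improve the stationarity guarantee to a dimension-free approximation guarantee (Theorem 5.6).

***(ii)*** We prove that its constant is optimal and that no other $p$ admits such a guarantee from these starts (Theorem 5.7).

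***(iii)*** We construct instances with $p=1$ on which the nonconvex step loses a nearly linear factor against the convex step (Theorem 5.8).

**Notations.** The Euclidean norm is $\|\cdot\|$, the $j$-th unit vector is $e_j$, and the rows of $G$ are $g_r$. For a set $A$ of coordinates, $x_A$ is the restriction of $x$ and $\mathbf 1_A$ is the indicator vector. We write $\lambda\triangleq1/(1+\theta)$. Logarithms are natural.

## 2 Motivating Applications

Problem (1) is the unconstrained form of $\max_{\|u\|=1}\|Gu\|_p$. A nonzero critical point with ratio $K$ loses a factor $\sqrt K$ in this constrained objective.

• **Application I: Principal Component Analysis (PCA).** This is the case $p=2$. Li, Lu, and Wang (2019) study coordinate methods for it with a different objective.

• **Application II: Robust PCA.** Exponents $1\le p<2$ reduce the influence of outliers (Kwak 2008, 2014). Yuan's experiments on (1) use $p=1$.

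• **Application III: Hypercontractive Norms.** For $p>2$, the norm $R$ is connected with small-set expansion (Barak et al. 2012).

## 3 Related Work

We compare CD-SNCA with two convex approximation methods from Yuan (2023), specialized to (1).

***(i)*** Multi-stage convex relaxation (MSCR) takes $x^{t+1}\in\partial g(x^t)$. For $p=1$, this is Kwak's iteration $x^{t+1}=G^{T}\operatorname{sign}(Gx^t)$.

***(ii)*** CD-SCA takes the proximal coordinate step (2) below after replacing $g$ by its linearization at $x^t$.

## 4 Coordinate Descent for the Eigenvalue Problem

At time $t$, CD-SNCA selects a coordinate $j=i^t$. The *cyclic rule* repeats the order $1,\dots,n$, and the *random rule* draws coordinates independently and uniformly. The quadratic majorization used by the method is exact for (1), so the step is
$$x^{t+1}\in\arg\min\left\{F(x)+\tfrac\theta2\|x-x^t\|^2:\ x\in x^t+\mathbb Re_j\right\}.\tag{2}$$
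Ties may be broken arbitrarily. In particular,
$$F(x^{t+1})\le F(x^t)-\tfrac\theta2\|x^{t+1}-x^t\|^2.\tag{3}$$

**Lemma 4.1.** *Let $\tilde x=x^t-\lambda x^t_je_j$. The CD-SNCA step is $x^{t+1}=\tilde x+\eta e_j$, where*
$$\eta\in\arg\max_{\eta}\ g(\tilde x+\eta e_j)-\frac{\eta^2}{2\lambda}.\tag{4}$$
*It satisfies $\eta=\lambda z_j$ for every $z\in\partial g(x^{t+1})$, so $|\eta|\le\lambda g(e_j)$. The CD-SCA step is $\tilde x+\lambda z_je_j$ with $z\in\partial g(x^t)$.*

Let $N_j(t)$ count the updates of coordinate $j$ before time $t$. We write $x^t=\zeta^t+\xi^t$, where
$$\zeta^t_j\triangleq(1-\lambda)^{N_j(t)}x^0_j$$
is the *residual* of the start. A step on coordinate $j$ replaces $\xi_j$ by $(1-\lambda)\xi_j+\eta$.

**Lemma 4.2.** *Fix the coordinate sequence, and let $\gamma^t$ be the residual of $\gamma\sim\mathcal N(0,I)$. For all $w\in\mathbb R^n$ and $s\ge0$,*
$$\Pr\left[\sup_t|\langle w,\gamma^t\rangle|>(1+s)\|w\|\right]\le2e^{-s^2/2}.$$

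## 5 Theoretical Analysis

This section states the main results. All proofs are in Appendix A.

### 5.1 Optimality Analysis

**Definition 5.1** (Yuan 2023). A point $x$ is *coordinate-wise stationary* (CWS) if $F(x)\le F(x+\eta e_j)+\frac\theta2\eta^2$ for all $j$ and $\eta$.

**Lemma 5.2.** *For every $p$, each CWS point has ratio at most $2(1+\theta)n$. For every $p$ and $n\ge2$, some instance has a CWS point with ratio $n-1$.*

**Lemma 5.3.** *Let $1<p\le2$.*

***(a)*** *$F$ is real analytic near each CWS point.*

***(b)*** *The points from which a step (2) can reach a given Lebesgue null set form a null set.*

***(c)*** *A CWS point with $\nabla^2F(x)\succeq0$ has ratio at most $1/(p-1)$.*

**Remarks.** Part (c) follows from the uniform convexity of $\ell_p$ (see Ball, Carlen, and Lieb 1994). By Lemma 5.2, a dimension-free guarantee cannot follow from stationarity alone.

### 5.2 Convergence Analysis

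**Definition 5.4.** Let $L_k=\lceil\log^2(k+3)\rceil$, $T_0=0$ and $T_{k+1}=T_k+L_k$. *Epoch* $k$ consists of the steps $T_k\le t<T_{k+1}$. A coordinate sequence is *regular* if all but finitely many epochs contain every coordinate.

The cyclic sequence is regular. The random sequence is almost surely regular by the Borel–Cantelli lemma, since $\sum_kne^{-L_k/n}<\infty$.

**Lemma 5.5.** *Consider any run of CD-SNCA with a regular sequence.*

***(a)*** *For every $p$, some accumulation point $x^*$ is CWS. Hence the ratio of the run is at most $2(1+\theta)n$.*

***(b)*** *If $1<p\le2$, then $x^t\to x^*$, and there are $k_0$ and a rational $\beta>0$ with*
$$\sum_{t\ge T_k}\|x^{t+1}-x^t\|\le k^{-\beta}\qquad\text{for all }k\ge k_0.\tag{5}$$

**Theorem 5.6 (Dimension-Free Guarantee).** *Let $1<p\le2$ and $\theta>0$, and fix $G$ and a regular sequence. For every $x^0$ outside a Lebesgue null set, CD-SNCA converges to a point $x^*$ with*
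$$\nabla^2F(x^*)\succeq0\qquad\text{and}\qquad V(x^*)\ge(p-1)V^*.$$

**Remarks.** ***(i)*** For $p=2$, the method converges to a leading principal component from almost every start. Yuan's result for PCA assumes an eigenvalue gap and iterates near the optimum, and gives a rate under those assumptions.

***(ii)*** For $m\ge3$ and $p=1+1/\log m$, we have $\|Gx\|_p\le\|Gx\|_1\le e\|Gx\|_p$. Running the method with this $p$ therefore gives ratio at most $e^2\log m$ for the $\ell_1$ problem, from almost every start.

### 5.3 Lower Bounds

**Theorem 5.7 (Lower Bounds for CD-SNCA).** *Let $\theta>0$ and $0<\delta<1$, and use the cyclic or random rule. In each case below, there is a matrix $G$ with at most $2n$ rows on which the stated bound holds with probability at least $1-\delta$.*

***(a)*** *Let $p=1$. From a fixed start, the ratio is at least $n/18$. From a scaled start, it is at least*
$$\frac{c_0\,n}{(1+\theta)\log(8n/\delta)},$$
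*where $c_0>0$ is an absolute constant.*

***(b)*** *Let $1<p<2$ and $K<1/(p-1)$, and let $n$ be sufficiently large. From either kind of start, the ratio is at least $K$.*

***(c)*** *Let $2<p\le\infty$, and let $n$ be sufficiently large. The ratio is at least $c_1n$ from a fixed start and at least $c_1n^{(p-2)/(p-1)}$ from a scaled start. Here $c_1=c_1(p,\theta,\delta)>0$, and the exponent is $1$ when $p=\infty$.*

The next theorem isolates the effect of solving the subproblem globally.

**Theorem 5.8 (Separation from Convex Approximation).** *Let $p=1$, fix $\theta>0$, and use the random rule and the best scaled start. There are matrices with at most $2n$ rows for which, with probability $1-o(1)$ as $n\to\infty$:*

***(a)*** *CD-SNCA has ratio at least $n/(2\log^{6/5}n)$;*

***(b)*** *MSCR reaches a global minimizer in two iterations;*

***(c)*** *CD-SCA converges to a global minimizer.*

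Two standard computations provide benchmarks for these bounds. The second uses the arcsine identity as in Nesterov (1998).

**Lemma 5.9.** *Let $x^0$ be the best scaled start, and let $Z\sim\mathcal N(0,1)$.*

***(a)*** *For $s>0$, the ratio of $x^0$ is at most $1+2n/s^2$ with probability at least $\frac12\Pr[|Z|\ge s]$.*

***(b)*** *For $p=1$ and every $G$, one MSCR step gives $\mathbb E\,V(x^1)\ge\frac{2}{\pi\sqrt n}V^*$.*

**Remarks.** Let $p=1$ and $\theta\le1$.

***(i)*** Take the best of $N\ge n$ independent runs from best scaled starts. Apply Theorem 5.7(a) with $\delta=N^{-2}$ and Lemma 5.9(a) with $s^2=\log N$. With high probability, the worst-case ratio is $\Theta(1+n/\log N)$. The best of the $N$ starting points already achieves this order.

***(ii)*** With $\delta=1/n$, the expected final value of CD-SNCA can be as small as $O(V^*\log n/n)$. By Lemma 5.9(b), a single convex step has a polynomially better worst-case guarantee.

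## 6 The Hard Instances

Each instance uses a set $A=\{1,\dots,d\}$, a second set $B$ of coordinates, and a vector $v=c\mathbf 1_B$. The coordinates in $A\cup B$ are *active*. The others do not enter $g$, so their steps have $\eta=0$.

Every instance has $R\ge\|v\|$. For each $i\in A$, however, the points $\pm e_i$ are local maximizers of $V$ with value $1/2$. The first global step on $A$ moves toward one of them. We must show that no later step escapes while the residual is being erased.

### 6.1 When $p=1$

Let $d$ be a power of two. Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix on $A$, extended by zeros. For $1\le p<2$, let $G$ have the $2d$ rows
$$(2d)^{-1/p}(h_r\pm v).\tag{6}$$
For $p=1$, this gives
$$g(x)=\frac1d\sum_{r=1}^d\max\{|\langle h_r,x\rangle|,|\langle v,x\rangle|\}.$$
Define $\|x\|_*\triangleq\max\{|\langle v,x\rangle|,\max_r|\langle h_r,x\rangle|\}$, so that $g(x)\le\|x\|_*$.

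**Lemma 6.1.** *Let $p=1$ and $c\le1/3$, and let $B$ be equal to $A$ or disjoint from it. Suppose that the first active step is in $A$ and that $\sup_t\|\zeta^t\|_*\le\lambda/30$. Then $V(x^t)\le1/2$ for all $t$.*

### 6.2 When $1<p<2$

Use (6) with $B$ disjoint from $A$. Jensen's inequality gives
$$g(x)\le\left(\|x_A\|^2+\langle v,x\rangle^2\right)^{1/2},\tag{7}$$
which also holds for $p=1$. Given $1\le K<1/(p-1)$, take $|B|=\lceil K\rceil$, $c^2=K/|B|$ and $d\ge4|B|/\delta$. Then $R^2=K$.

**Lemma 6.2.** *There is $\varepsilon>0$, independent of $n$, with the following property under the cyclic or random rule. If $\|x^0_{A\cup B}\|\le\varepsilon$, then with probability at least $1-\delta/2$ we have $V(x^t)\le1/2$ for all $t$.*

### 6.3 When $2<p\le\infty$

Take $B$ disjoint from $A$, $c=1$, and $g(x)=\|(x_A,\langle v,x\rangle)\|_p$.

**Lemma 6.3.** *There is $\varepsilon=\varepsilon(p,\theta)>0$ with the following property. Suppose that the first active step is in $A$ and that, for some $\nu\le\varepsilon$,*
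$$\|x^0_A\|\le\nu,\qquad\sup_t|\langle v,\zeta^t\rangle|\le\nu.$$
*If $p<\infty$, suppose also that $|B|\nu^{p-2}\le\varepsilon$. Then $V(x^t)\le1$ for all $t$.*

# Appendix

Appendix A contains the proofs. Appendix B discusses the scope of the results.

## A Mathematical Proofs

### A.1 Proof for Lemma 4.1

Write the new value of coordinate $j$ as $w=(1-\lambda)x^t_j+\eta$. Then $\frac12w^2+\frac\theta2(w-x_j^t)^2$ equals $\eta^2/(2\lambda)$ plus a constant. This gives (4) and the CD-SCA formula.

For $z\in\partial g(x^{t+1})$, the function $\langle z,\cdot\rangle$ minorizes $g$ and agrees with it at $x^{t+1}$. Hence $\eta$ also maximizes $z_j\eta-\eta^2/(2\lambda)$, so $\eta=\lambda z_j$. Finally, $|z_j|\le g(e_j)$. ∎

### A.2 Proof for Lemma 4.2

Put $X_t=\langle w,\gamma^t\rangle$ and $\tau_t=\operatorname{Var}X_t\le\|w\|^2$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we have
$$\mathbb E(X_t-X_{t'})^2\le|\tau_t-\tau_{t'}|.$$
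The Sudakov–Fernique comparison with Brownian motion on $[0,\|w\|^2]$ gives $\mathbb E\sup_tX_t\le\|w\|$. By the Borell–TIS inequality, the supremum exceeds its mean by $s\|w\|$ with probability at most $e^{-s^2/2}$. Both tools are in Adler and Taylor (2007, Chapter 2). Apply the bound to $X$ and $-X$. ∎

### A.3 Proof for Lemma 5.2

At a CWS point, staying in place solves (2) for every $j$. Lemma 4.1 then gives $\partial g(x)=\{x\}$, so $g(x)=\|x\|^2=2V(x)$.

For $\eta\ge0$, adding the CWS inequalities for $\pm\eta$ gives
$$2\eta g(e_j)\le g(x+\eta e_j)+g(x-\eta e_j)\le2g(x)+\eta^2/\lambda.$$
Taking $\eta=\lambda g(e_j)$ yields $g(e_j)^2\le4V(x)/\lambda$. Since $R^2\le\sum_jg(e_j)^2$, the upper bound follows.

For the lower bound, let $v=e_2+\dots+e_n$. Use the two rows $2^{-1/p}(e_1\pm v)$ if $p\le2$, and the rows $e_1,v$ otherwise. In both cases $g(x)\le(x_1^2+\langle v,x\rangle^2)^{1/2}$, with equality at $e_1$ and at $v$. Hence $R^2=n-1$. On each plane spanned by $e_1$ and $e_j$, we have $V(x)\le\|x\|-\frac12\|x\|^2\le V(e_1)$. Thus $e_1$ is CWS. ∎

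### A.4 Proof for Lemma 5.3

We first define open sets $\Omega_j$. If column $j$ of $G$ is zero, let $\Omega_j=\mathbb R^n$. Otherwise, let $\Omega_j=\{x:Gx\ne0\}$ for $p=2$, and for $p<2$ let
$$\Omega_j=\{x:\langle g_r,x\rangle\ne0\text{ whenever }G_{rj}\ne0\}.$$
On $\Omega_j$, the partial derivative $\partial_jF$ exists and is locally Lipschitz.

Every step on coordinate $j$ ends in $\Omega_j$. Indeed, by (4) its endpoint $x$ satisfies
$$g(x+se_j)+g(x-se_j)-2g(x)\le s^2/\lambda.$$
Suppose that $x\notin\Omega_j$. If $Gx=0$, the left side equals $2|s|g(e_j)$, which is impossible for small $s\ne0$. Otherwise $p<2$ and
$$g(x+se_j)^p=g(x)^p+as+b|s|^p+O(s^2)$$
with $b>0$. The left side is then of order $|s|^p$, which is again impossible.

**(a)** A CWS point lies in $\bigcap_j\Omega_j$, and $F$ is analytic on this set.

**(b)** The first-order condition for (2) reads
$$x^t=x^{t+1}+\theta^{-1}\partial_jF(x^{t+1})e_j.\tag{8}$$
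The right side is a locally Lipschitz function of $x^{t+1}\in\Omega_j$, so it maps null sets to null sets.

**(c)** We have $\nabla g(x)=x\ne0$, $g(x)=\|x\|^2$ and $\nabla^2g(x)\preceq I$. Homogeneity gives $\nabla^2g(x)x=0$. Therefore
$$\nabla^2(g^2/2)(x)=g(x)\nabla^2g(x)+xx^T\preceq\|x\|^2I.$$
Let $u$ be a unit vector with $g(u)=R$, and put $y=Gx$ and $w=Gu$. For $p<2$, differentiation and Hölder's inequality give
$$u^T\nabla^2(g^2/2)(x)\,u\ge(p-1)\|y\|_p^{2-p}\sum_r|y_r|^{p-2}w_r^2\ge(p-1)\|w\|_p^2.$$
For $p=2$, the left side equals $\|w\|^2$. In both cases, $2V(x)=\|x\|^2\ge(p-1)R^2$. ∎

### A.5 Proof for Lemma 5.5

We adapt the finite-length argument of Attouch et al. (2010) to epochs of growing length. The run is bounded because $F$ is coercive. Let $f_k=F(x^{T_k})-\lim_tF(x^t)$, and let $\ell_k$ be the length of the path in epoch $k$. By (3),
$$\ell_k^2\le\tfrac2\theta L_k(f_k-f_{k+1}).\tag{9}$$

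**(a)** Infinitely many $k$ satisfy $f_k-f_{k+1}\le1/k$. Choose a subsequence $\mathcal K$ of them along which $x^{T_k}$ converges to some $x^*$. By (9), all iterates of these epochs converge to $x^*$. For each $j$, pass to the limit in
$$F(x^{t+1})\le F(x^t+\eta e_j)+\tfrac\theta2\eta^2$$
along steps on coordinate $j$ in these epochs. This shows that $x^*$ is CWS. Lemma 5.2 bounds the ratio.

**(b)** If some $f_k=0$, the run is eventually constant, so assume otherwise. Since $F$ is analytic near $x^*$, the inequality of Łojasiewicz (1965) gives a ball $U$ around $x^*$ and $\kappa\in(0,1)$ such that
$$|F(x)-F(x^*)|^{1-\kappa}\le C\|\nabla F(x)\|\qquad\text{on }U.$$
We may assume that $\nabla F$ is Lipschitz on $U$. Below, $C$ denotes constants independent of $k$.

Suppose that $k$ is large and epoch $k$ lies in $U$. Every coordinate is updated in it, so (8) gives $\|\nabla F(x^{T_k})\|\le C\ell_k$. Thus $f_k\le f_k^{1-\kappa}\le C\ell_k$. With (9) and the concavity of $s\mapsto s^\kappa$, this yields
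$$f_k-f_{k+1}\ge\frac{f_k^2}{CL_k},\qquad\ell_k\le CL_k(f_k^\kappa-f_{k+1}^\kappa).\tag{10}$$

Take $k_0\in\mathcal K$ large. Epoch $k_0$ lies in $U$, so (10) gives $f_{k_0}^2\le CL_{k_0}/k_0$, and hence $f_{k_0}\le k_0^{-1/3}$.

Assume that epochs $k_0,\dots,k-1$ lie in $U$. Then $f_q\le2q^{-1/3}$ for $k_0\le q\le k$. For $q\le2k_0$, this follows from monotonicity. For $q>2k_0$, it follows by summing $1/f_{r+1}-1/f_r\ge1/(CL_r)$, a consequence of (10).

Now sum the second inequality of (10) over dyadic ranges. For $k_0\le q<k$,
$$\sum_{r=q}^{k-1}\ell_r\le C\sum_{a\ge0}L_{2^{a+1}q}\,(2^aq)^{-\kappa/3}\le q^{-\kappa/4}.$$
Also $\ell_k^2\le CL_kk^{-1/3}$ by (9). For sufficiently large $k_0$, these two bounds place epoch $k$ in $U$. By induction, all later epochs lie in $U$. This proves (5) for any positive rational $\beta\le\kappa/4$, and the run converges to $x^*$. ∎

### A.6 Proof for Theorem 5.6

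By Lemmas 5.3(c) and 5.5(b), it suffices to show that the starts leading to a limit with a negative Hessian eigenvalue form a null set. As in Lee et al. (2019), we follow the Hessian quadratic form through the coordinate steps. We apply it to the difference of two runs and finish with a density argument.

Let $X(k_0,\beta)$ be the set of points $x^{T_{k_0}}$ of all runs that satisfy (5), with any start and any tie-breaking. Fix a run whose limit $x^*$ has a Hessian $H=\nabla^2F(x^*)$ with a negative eigenvalue. This run satisfies (5) for some $\beta$ and all large $k_0$. Below, $C$ depends only on the instance, $\theta$ and $x^*$. We take $k_0$ large in terms of these data, $\beta$ and the coordinate sequence.

Put $\Lambda(\Delta)=-\Delta^TH\Delta$. Diagonalizing $H$ shows that $\Lambda(\Delta)\le C\|H\Delta\|^2$. Since $x^*$ is CWS, we also have $H_{jj}\ge-\theta$.

Consider a second run $x^t+\Delta^t$ that satisfies (5). Write $\Delta_k=\Delta^{T_k}$ and $\Lambda_k=\Lambda(\Delta_k)$. We claim that the following condition cannot hold at $k=k_0$:
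$$0<\|\Delta_k\|\le k^{-\beta/2},\qquad\|\Delta_k\|^2\le L_k^3\Lambda_k.\tag{11}$$
To prove this, we show that (11) passes from $k$ to $k+1$ with $\Lambda_{k+1}\ge\Lambda_k$.

Assume (11). For $t$ in epoch $k$, write $\Delta^{t+1}-\Delta^t=s_te_{i^t}$, and put
$$L=L_k,\qquad S=\sum_ts_t^2,\qquad D=\|\Delta_k\|+\sqrt{LS}.$$
Then $\|\Delta^t\|\le D$ throughout the epoch. By (5), $S\le4k^{-2\beta}$, and both runs stay within $4k^{-\beta/2}$ of $x^*$. The Hessian is Lipschitz there, so subtracting (8) for the two runs gives
$$(H\Delta^{t+1})_{i^t}=-\theta s_t+\rho_t,\qquad|\rho_t|\le Ck^{-\beta/2}D.\tag{12}$$

Every coordinate occurs in the epoch, and $\|\Delta^{t+1}-\Delta_k\|\le\sqrt{LS}$. Therefore
$$\sqrt{\Lambda_k}\le C\|H\Delta_k\|\le C\sqrt{LS}+Ck^{-\beta/2}\left(L^{3/2}\sqrt{\Lambda_k}+\sqrt{LS}\right).$$
Since $L$ is polylogarithmic in $k$, the last term can be absorbed. We obtain
$$\Lambda_k\le CLS,\qquad D^2\le CL^4S.\tag{13}$$

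Next, (12) gives, with $j=i^t$,
$$\Lambda(\Delta^{t+1})-\Lambda(\Delta^t)=(2\theta+H_{jj})s_t^2-2\rho_ts_t\ge\tfrac\theta2s_t^2-\tfrac2\theta\rho_t^2.$$
By (13), $\sum_t\rho_t^2\le Ck^{-\beta}L^5S$. Hence $\Lambda_{k+1}\ge\Lambda_k+\theta S/4$. Using (13) again,
$$\sqrt{\Lambda_{k+1}}-\sqrt{\Lambda_k}\ge\frac{\theta S/4}{2\sqrt{\Lambda_k+\theta S/4}}\ge\frac1C\sqrt{S/L}.$$
For $k_0$ large we have $\sqrt L\ge C$, and so
$$\|\Delta_{k+1}\|\le L^{3/2}\sqrt{\Lambda_k}+\sqrt{LS}\le L^{3/2}\sqrt{\Lambda_{k+1}}.$$
Also $\|\Delta_{k+1}\|\le D\le CL^2k^{-\beta}\le(k+1)^{-\beta/2}$. Thus (11) holds at $k+1$.

If (11) held at $k_0$, we would have both $\Lambda_k\ge\Lambda_{k_0}>0$ and $\Delta_k\to0$. This contradiction proves the claim.

Since $H$ has a negative eigenvalue, $\{\Delta:\|\Delta\|^2<L_{k_0}^3\Lambda(\Delta)\}$ is a nonempty open cone for large $k_0$. By the claim, its translate to $x^{T_{k_0}}$ misses $X(k_0,\beta)$ near the vertex. So $x^{T_{k_0}}$ belongs to $X(k_0,\beta)$ but is not a density point of it.

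By the Lebesgue density theorem, which holds for arbitrary sets with outer measure, such points form a null set. Applying Lemma 5.3(b) $T_{k_0}$ times shows that the corresponding starts form a null set. A countable union over $(k_0,\beta)$ completes the proof. ∎

### A.7 Proof for Theorem 5.7

The run on $aG$ from $x^0$ is $a$ times the run on $G$ from $x^0/a$, and the two have the same ratio. By scaling $G$, we may therefore assume that a fixed start has arbitrarily small $\|x^0\|_1$ with probability at least $1-\delta/2$. We also use the standard bound $\Pr[\|\gamma\|^2<n/2]\le e^{-n/16}$.

**(a)** Use Section 6.1 with $B=A$ and $c=1/3$. Whenever Lemma 6.1 applies, the ratio is at least $R^2\ge d/9$. For a fixed start, take $d>n/2$ and note that $\|\zeta^t\|_*\le\|x^0\|_1$.

For a scaled start, put $b=\log(8n/\delta)$. Let $d$ be the largest power of two with $d\le\lambda n/(960b)$. If there is none, the claim is trivial for small $c_0$. Otherwise $e^{-n/16}\le\delta/2$.

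Apply Lemma 4.2 with $s^2=2b$ to $v,h_1,\dots,h_d$. With probability at least $1-\delta$, we have both $\sup_t\|\gamma^t\|_*\le\sqrt{8bd}$ and $\|\gamma\|^2\ge n/2$. Since $g(\gamma)\le\|\gamma\|_*$,
$$\sup_t\|\zeta^t\|_*\le\frac{2g(\gamma)}{\|\gamma\|^2}\sqrt{8bd}\le\frac{32bd}{n}\le\frac\lambda{30}.$$
Lemma 6.1 applies, and $d\ge\lambda n/(1920b)$.

**(b)** We may assume that $K\ge1$. Use Section 6.2, where the number of active coordinates does not depend on $n$. For a scaled start,
$$\|x^0_{A\cup B}\|\le2R\,\|\gamma_{A\cup B}\|^2/\|\gamma\|^2,$$
which tends to zero in probability as $n\to\infty$. For either kind of start, the hypothesis of Lemma 6.2 thus holds with probability at least $1-\delta/2$. Its conclusion gives ratio at least $R^2=K$.

**(c)** Use Section 6.3 with $d=\lceil2/\delta\rceil|B|$. The first active step is in $A$ with probability at least $1-\delta/2$. Whenever Lemma 6.3 applies, the ratio is at least $|B|/2$. For a fixed start, take $|B|$ proportional to $n$.

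For a scaled start, use Lemma 4.2 and Markov's inequality. With probability at least $1-\delta/2$, both $\|\gamma_A\|$ and $\sup_t|\langle v,\gamma^t\rangle|$ are $O_\delta(\sqrt{|B|})$, and $\|\gamma\|^2\ge n/2$. Then $\sigma=O_\delta(\sqrt{|B|}/n)$, so we can take $\nu=O_\delta(|B|/n)$. The hypotheses of Lemma 6.3 hold when $|B|$ is a sufficiently small multiple of $n^{(p-2)/(p-1)}$. ∎

### A.8 Proof for Theorem 5.8

Put $b=\log n$. Use Section 6.1 with disjoint sets $A,B$ of the same size $d\in(n/(2b),n/b]$, and with $c=b^{-1/10}$. For large $n$, inequality (7) shows that $\pm v$ are global minimizers and that $R^2=c^2d\ge n/(2b^{6/5})$.

The variables $\langle h_r,\gamma\rangle/\sqrt d$ and $\langle v,\gamma\rangle/(c\sqrt d)$ are independent standard Gaussians. Put $\nu=\sigma\sqrt d$. With probability $1-o(1)$, the following hold.

1. We have $g(\gamma)=\Theta(\sqrt d)$ and $\|\gamma\|^2=\Theta(n)$, so $\nu=\Theta(1/b)$.
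2. By Lemma 4.2, $\sup_t\|\zeta^t\|_*=O(b^{-1/2})=o(c^4)$.
3. We have $|\langle v,x^0\rangle|\ge c^2\nu$, and at least $c^2d/4$ indices $r$ satisfy $|\langle h_r,x^0\rangle|\le c^2\nu/2$.

By symmetry, assume that $\langle v,x^0\rangle>0$. At a point with $\langle v,x\rangle>0$, each subgradient of $g$ has the form
$$z=\frac1d\sum_r\alpha_rh_r+\phi v,\qquad|\alpha_r|\le1.$$
Here $\phi$ is at least the fraction of indices with $|\langle h_r,x\rangle|<\langle v,x\rangle$. Orthogonality gives $\|z_A\|\le1$. If all indices satisfy the strict inequality, then $z=v$.

**(a)** With probability $1-o(1)$, at most $1/c$ steps in $B$ precede the first step in $A$. Each of them has $|\eta|\le\lambda c$. Regard the point just before the first step in $A$ as a new start. Its residuals have $\|\cdot\|_*$ at most $o(1)+\lambda c=o(1)$. Lemma 6.1 gives ratio at least $R^2$.

**(b)** Property 3 gives $\langle v,x^1\rangle\ge c^4d/4>\sqrt d\ge\max_r|\langle h_r,x^1\rangle|$. Hence $x^2=v$.

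**(c)** Let $t_0$ be the time of the first step in $B$. The expected number of earlier steps in $A$ is one. Each chooses a uniform coordinate $j\in A$, so $\mathbb E|z_j|\le d^{-1/2}$ and $\mathbb E|\gamma_j|\le1$. By property 1, $\sigma\le d^{-1/2}$. Markov's inequality now gives, with probability $1-o(1)$,
$$\|\xi^{t_0}\|_1+\|(\zeta^{t_0}-x^0)_A\|_1\le d^{-1/4}=o(c^2\nu).$$
Property 3 therefore gives $\phi\ge c^2/4$ at time $t_0$. After this step,
$$\xi_B\ge0,\qquad\max_{j\in B}\xi_j\ge\lambda c^3/4,\qquad\|\xi_A\|_1\le d^{-1/4}.\tag{14}$$
Together with property 2, these bounds imply $\langle v,x\rangle>\max_r|\langle h_r,x\rangle|$, so $z=v$. The next step replaces some $\xi_j$ by $(1-\lambda)\xi_j+\lambda v_j$, which preserves (14). Thus all later steps use $z=v$. Every coordinate is updated infinitely often almost surely, so $x^t\to v$. ∎

### A.9 Proof for Lemma 5.9

Let $u$ be a unit vector with $g(u)=R$.

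**(a)** We have $Ru\in\partial g(u)$, so $g(x)\ge R|\langle u,x\rangle|$. Hence
$$V(x^0)=\frac{g(\gamma)^2}{2\|\gamma\|^2}\ge V^*\frac{\langle u,\gamma\rangle^2}{\|\gamma\|^2}.$$
The component of $\gamma$ orthogonal to $u$ is independent of $\langle u,\gamma\rangle$. Its squared norm is at most $2n$ with probability at least $1/2$, and the claim follows.

**(b)** Since $g(x^1)\ge\|x^1\|^2$, we have $V(x^1)\ge\frac12\|x^1\|^2$. Put $M=\sum_rg_rg_r^T/\|g_r\|$. Then
$$\mathbb E\|x^1\|^2=\frac2\pi\sum_{r,s}\langle g_r,g_s\rangle\arcsin\frac{\langle g_r,g_s\rangle}{\|g_r\|\|g_s\|}\ge\frac2\pi\|M\|_F^2.$$
The Cauchy–Schwarz inequality gives $R^2\le\operatorname{tr}(M)\,u^TMu\le\sqrt n\,\|M\|_F^2$. ∎

### A.10 Proof for Lemma 6.1

Let $i\in A$ be the first active coordinate. We show that from this step on, up to a global change of sign,
$$x^t=\zeta^t+ae_i\qquad\text{for some }a\ge\lambda.\tag{15}$$
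Orthogonality of the Hadamard columns gives
$$g(x)=x_i\qquad\text{whenever }h_{ri}\langle h_r,x\rangle\ge|\langle v,x\rangle|\text{ for all }r.\tag{16}$$

*A step on coordinate $i$.* Here $\tilde x=\zeta^{t+1}+\tilde ae_i$, where $\tilde a=0$ at the first step and $\tilde a=(1-\lambda)a$ later. Put $w=\tilde a+\eta$. We bound the objective of (4) on three regions.

- If $w\ge\lambda/10$, then (16) applies. The maximum is $\lambda/2+\tilde x_i$, attained only at $\eta=\lambda$.
- If $w\le-\lambda/10$, the objective is at most $\lambda/2-\tilde x_i$, with equality only at $\eta=-\lambda$.
- If $|w|<\lambda/10$, the objective is at most $|w|+\lambda/30<2\lambda/15$.

The first step therefore takes $\eta=\pm\lambda$, and we may assume that the sign is positive. At later steps $\tilde x_i=(1-\lambda)x_i^t>0$, so $\eta=\lambda$. In both cases (15) holds afterward.

*A step on coordinate $j\ne i$.* Here $\tilde x=\zeta^{t+1}+ae_i$. If $|\eta|\le2\lambda/5$, then
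$$a-|\eta|-\frac\lambda{30}>\frac{a+|\eta|}3+\frac\lambda{30}.$$
By (16), $g(\tilde x+\eta e_j)$ is constant on this range, so $\eta=0$ is the unique maximizer within it.

For larger $|\eta|$, we use
$$g(ae_i+\eta e_j)\le\max\{a,\ |\eta|,\ \tfrac23(a+|\eta|)\}.$$
For $j\in A$, this holds because columns $i$ and $j$ of the Hadamard matrix agree in exactly half of the rows. For $j\notin A$, it is immediate. Thus, when $|\eta|>2\lambda/5$, the objective of (4) is at most
$$\max\left\{a-\frac{2\lambda}{25},\ \frac\lambda2,\ \frac{2a}3+\frac{2\lambda}9\right\}+\frac\lambda{30}<a-\frac\lambda{30}\le g(\tilde x).$$
Hence $\eta=0$, and (15) is preserved.

Finally, (15) and (16) give $V(x^t)=x_i^t-\frac12\|x^t\|^2\le\frac12$. Earlier iterates are covered by (3). ∎

### A.11 Proof for Lemma 6.2

Inactive coordinates can only lower $V$, so we discard them and count only active steps.

First let $x^0=0$, and let the first step be on $i\in A$. It produces $\pm\lambda e_i$. At a point $ae_i$ with $a\ge\lambda$, inequality (7) and $c\le1$ give
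$$g(ae_i+\eta e_j)\le\sqrt{a^2+\eta^2}<a+\frac{\eta^2}{2\lambda}\qquad(j\ne i,\ \eta\ne0).$$
So a step on $j\ne i$ has the unique solution $\eta=0$. A step on $i$ has the unique solution $\eta=\lambda$, which replaces $a$ by $(1-\lambda)a+\lambda$. The run therefore converges to $\pm e_i$.

Taylor expansion gives
$$V(e_i+w)=\tfrac12-\tfrac12\|w\|^2+\tfrac{p-1}2\left(\|w_{A\setminus\{i\}}\|^2+\langle v,w\rangle^2\right)+O(\|w\|^3).$$
Since $(p-1)K<1$, the point $e_i$ is a strict local maximizer. Choose $r_2>0$ such that $V<1/2$ whenever $0<\|x-e_i\|\le r_2$.

The set-valued steps (2) are locally bounded, have closed graphs, and map $e_i$ only to itself. Hence there is $r_1\in(0,r_2)$ such that every step from distance less than $r_1$ of $e_i$ ends within distance $r_2$. Let $\omega<1/2$ be the maximum of $V$ on $\{r_1\le\|x-e_i\|\le r_2\}$. By (3), the open neighborhood
$$U_i=\{x:\|x-e_i\|<r_1,\ V(x)>\omega\}$$
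of $e_i$ is invariant under all steps.

The first step is in $A$ with probability at least $1-\delta/4$. A run from zero then enters $\pm U_i$ after a bounded number of updates of $i$. So there is $T$ such that, with probability at least $1-\delta/2$, every run from zero is in $\pm U_i$ after $T$ steps.

There are finitely many coordinate sequences of length $T$. By local boundedness and the closed graph property, the same conclusion holds for all sufficiently small starts. Finally, $V\le1/2$ on $\pm U_i$. ∎

### A.12 Proof for Lemma 6.3

Let $i\in A$ be the first active coordinate. We show that from this step on,
$$|x_i|\ge\lambda-\sqrt{6\nu},\qquad|x_j|\le|x_j^0|\ \ (j\in A\setminus\{i\}),\qquad|\xi_j|\le\nu/|B|\ \ (j\in B).\tag{17}$$
The last two conditions also hold initially. They imply that, at both $x$ and $\tilde x$, we have $|\langle v,\cdot\rangle|\le2\nu$ and that the entries of $Gx$ other than $x_i$ have $\ell_p$ norm at most $3\nu$.

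*A step on coordinate $i$.* Put $a=|\tilde x_i|$, and let $w$ be the new value of $x_i$. The maximum in (4) is at least $a+\lambda/2$. The objective at $w$ is at most
$$|w|+3\nu-\frac{(|w|-a)^2}{2\lambda}=a+\frac\lambda2+3\nu-\frac{(|w|-a-\lambda)^2}{2\lambda}.$$
Hence $|w|\ge\lambda-\sqrt{6\nu}$.

*A step on an active coordinate $j\ne i$.* Put $a=|x_i|$. We have $g(\tilde x)\ge a$ and $g(\tilde x+\eta e_j)\le\sqrt{a^2+\eta^2}+3\nu$. The maximizer in (4) therefore satisfies
$$\psi(a,\eta)\triangleq\frac{\eta^2}{2\lambda}+a-\sqrt{a^2+\eta^2}\le3\nu.$$
The function $\psi$ is nondecreasing and $1$-Lipschitz in $a\ge0$, so $\psi(\lambda,\eta)\le3\nu+\sqrt{6\nu}$. Moreover, $\psi(\lambda,\eta)$ vanishes at zero and increases strictly with $|\eta|$. We can thus make $|\eta|$ uniformly as small as we wish by decreasing $\varepsilon$.

Let $y$ be the new value of the entry of $Gx$ that depends on $x_j$. Then $|y|\le2\nu+|\eta|$, while $g\ge\lambda/2$ at the new point. For $p=\infty$, Lemma 4.1 gives $\eta=0$, which preserves (17). For $p<\infty$ and small $\varepsilon$, it gives
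$$|\eta|\le\lambda(2|y|/\lambda)^{p-1}\le\tfrac\lambda2|y|.$$

If $j\in A$, then $|y|\le(1-\lambda)|x_j|+\frac\lambda2|y|$, so $|y|\le|x_j|$.

If $j\in B$, then $|y|\le4\nu$. The hypothesis $|B|\nu^{p-2}\le\varepsilon$ gives
$$|\eta|\le\lambda(8\nu/\lambda)^{p-1}\le\lambda\nu/|B|.$$
Hence $|(1-\lambda)\xi_j+\eta|\le\nu/|B|$.

This proves (17). It follows that $V(x^t)\le|x_i^t|+3\nu-\frac12(x_i^t)^2\le1$. ∎

## B Discussions

### B.1 Longer Starts

The lower bounds use the length of the start. For $p=1$, a polynomial bound persists for Gaussian directions of any length up to $R$, the norm of an optimal solution. In Appendix A.7(a), we then have $\sigma=O(\sqrt{d/n})$, so the residual is $O(d\sqrt{b/n})$. Choosing $d$ accordingly gives ratio $\Omega(\lambda\sqrt{n/\log(8n/\delta)})$.

We do not know whether a much longer start, with its length tuned to $G$, gives a subpolynomial ratio.

### B.2 What Remains Open

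Theorem 5.6 concerns the limit of exact steps and gives no uniform bound on the time needed to leave a saddle. Yuan's breakpoint search supplies exact steps for $p\in\{1,2,\infty\}$; for other $p$, we assume that (2) is solved exactly.

For scaled starts and $2<p<\infty$, we do not know whether the exponent $(p-2)/(p-1)$ is optimal. We have not treated the greedy rule. Finally, Theorem 5.8 compares CD-SCA and CD-SNCA on one family and does not give a worst-case guarantee for CD-SCA.
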